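\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of Posterior Contraction for Initial States\\ in Nonlinear Subdiffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Zu and Jia proved posterior contraction rates for the initial state of a semilinear subdiffusion equation observed with noise at random space-time points. We give a short, self-contained proof of their theorem. In an exponentially weighted norm the nonlinear term is a contraction, so two solutions are as far apart, up to constants, as the corresponding solutions of the linear equation. This replaces both the higher-order regularity theory and the backward stability theorem used before. The statistical step is a direct computation with moments of the likelihood ratio. The proof needs only a Lipschitz nonlinearity and gives faster rates for the initial state. For fractional order $\alpha\ne1/2$, a change in the scaling of the prior makes these rates minimax optimal.
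\end{abstract}

\section{Introduction}\label{sec:introduction}

The initial state of a diffusion can rarely be measured directly. One sees noisy values of the solution at later times and must work back through the equation. The Bayesian method does this by placing a prior on the unknown state and conditioning on the data \cite{Stuart}. Its frequentist justification is a contraction theorem, which says how fast the posterior gathers around the true state as the number $N$ of observations grows \cite{GGV}.

For nonlinear equations such theorems are usually assembled from two parts. The general theory of rescaled Gaussian priors \cite{MNP,GiordanoNickl,NicklBook} locates the solution, and a stability estimate then locates the parameter. In the parabolic case, Lipschitz stability of the initial state in $H^{-1}$ was proved by Nickl \cite{NicklBvM} for reaction--diffusion equations and by Konen and Nickl \cite{KonenNickl} for the Navier--Stokes equations. For subdiffusion, Sakamoto and Yamamoto \cite{SY} showed that the linear backward problem loses two derivatives, and Wu, Yang and Zhou \cite{WYZ} extended this to semilinear equations with small terminal time. Kow and Wang \cite{KowWang} studied the Bayesian recovery of a potential.

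The closest work is that of Lu, Zu and Jia \cite{LZJ}. Their main result, \cite[Theorem~2]{LZJ}, concerns a rescaled Whittle--Mat\'ern prior of smoothness $\gamma$ with paths in $H^{\bar\gamma}$. It gives the rates
\begin{equation}\label{eq:oldrates}
\delta_N=N^{-\frac{\gamma+1}{2\gamma+2+d}}
\qquad\text{and}\qquad
\widetilde\delta_N(\xi)=\delta_N^{\frac23\frac{\bar\gamma-\xi}{\bar\gamma+1}},\quad -1\le\xi\le\bar\gamma,
\end{equation}
for the solution in $L^2$ and for the initial state in $H^\xi$. Their proof, the only one we know of, establishes $\dot H^3$-regularity of the solution and combines it with the backward stability theorem of \cite{WYZ} to get conditional H\"older stability. It then invokes the general contraction theorem \cite[Theorem~2.2.2]{NicklBook}.

This paper does three things. First, we obtain the forward estimate and an unconditional Lipschitz stability estimate together, from the contraction that constructs the solution. The $\dot H^3$-estimate and the backward problem are not needed. Second, we prove the contraction theorem directly, without the general theory or the tests, isoperimetric inequality and small-ball asymptotics behind it. The exponent in $\widetilde\delta_N(\xi)$ improves to $(\gamma-\xi)/(\gamma+2)$. Third, as a by-product, we find matching upper and lower bounds when $\alpha\neq1/2$, a question raised in \cite[Remark~2]{LZJ}.

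The individual devices are known. Exponential weights go back to Bielecki \cite{Bielecki} and were used to solve this equation in \cite{JLZ}. The outline of the statistical argument and the treatment of the posterior mean follow \cite{GGV,MNP,GiordanoNickl}. Summing square roots of integrated likelihoods over a partition is an idea of Walker \cite{Walker,WLP}. The link between covering numbers and Gaussian small balls is due to Kuelbs and Li \cite{KuelbsLi}, and the transfer of rates by splitting frequencies on a sieve appears in \cite{KnapikSalomond}.

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:forward} contains all the analysis of the equation, and Section~\ref{sec:posterior} proves the contraction theorem and then the matching bounds.

\section{Model, notation, and the posterior}\label{sec:setup}

Positive constants $c,C$ do not depend on $N$ and need not be the same at each occurrence. Dependence on a radius $M$ is shown by a subscript. The relation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$.

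Fix $\alpha\in(0,1)$, $T>0$ and $d\in\{1,2,3\}$, and put $\Omega=(0,1)^d$ and $Q=(0,T]\times\Omega$. The Dirichlet Laplacian $A=-\Delta$ has orthonormal eigenfunctions $e_j$ with eigenvalues $1<\lambda_j\simeq j^{2/d}$. With $v_j=(v,e_j)_{L^2}$, the space $\dot H^s$, $s\in\RR$, has the norm
\[
\|v\|_{\dot H^s}^2=\sum_j\lambda_j^sv_j^2\simeq\sum_jj^{2s/d}v_j^2 .
\]
Odd reflection identifies $\dot H^s$ with a subspace of the periodic Sobolev space of order $s$. Hence $\dot H^s\hookrightarrow C(\overline\Omega)$ for $s>d/2$. Since smooth cut-offs act boundedly on Sobolev spaces, we also have, locally uniformly in $s$,
\begin{equation}\label{eq:norms}
\|v\|_{H^s(\Omega)}\simeq\|v\|_{\dot H^s}\qquad\text{for $v$ supported in a fixed compact subset of $\Omega$.}
\end{equation}

The equation, with the Djrbashian--Caputo derivative $\partial_t^\alpha$, is
\[
\partial_t^\alpha u+Au=f(u)\ \text{ in }Q,\qquad u=0\ \text{ on }(0,T]\times\partial\Omega,\qquad u(0)=\theta .
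\]
Our only assumption on the nonlinearity, in force throughout, is
\begin{equation}\label{eq:lip}
|f(y)-f(z)|\le L_f|y-z|,\qquad y,z\in\RR .
\end{equation}
This is weaker than the hypotheses of \cite{LZJ}. Their case $\kappa=0$ makes $v\mapsto f(v)$ Lipschitz on the unit ball of $L^2$, and testing on $y\mathbf 1_S$ and $z\mathbf 1_S$ with $|S|$ small gives \eqref{eq:lip}. Condition \eqref{eq:lip} is also assumed in the results of \cite{WYZ} that are used there.

As in \cite{LZJ}, $u_\theta$ is the mild solution, defined by
\begin{equation}\label{eq:mild}
u=F\theta+\Phi(u),\qquad (F\theta)(t)=F(t)\theta,\qquad \Phi(u)(t)=\int_0^tE(t-s)f(u(s))\,ds .
\end{equation}
Here $F(t)$ and $E(t)$ multiply $e_j$ by $E_{\alpha,1}(-\lambda_jt^\alpha)$ and $t^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jt^\alpha)$, respectively. All we need about these Mittag-Leffler functions are the classical bounds \cite[Chapter~3]{Jin}
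\begin{equation}\label{eq:ML}
E_{\alpha,1}(-x)\simeq\frac1{1+x},\qquad |E_{\alpha,\alpha}(-x)|\lesssim\frac1{1+x},\qquad x\ge0 .
\end{equation}

The data are $D_N=(Y_i,t_i,x_i)_{i\le N}$, where $Y_i=u_\theta(t_i,x_i)+\varepsilon_i$. The points $(t_i,x_i)$ are uniform on $Q$, the $\varepsilon_i$ are standard normal, and all are independent. We write $\PP_\theta^N$ and $\EE_\theta$ for the law of the data and its expectation. A prior $\Pi$ gives the posterior
\[
d\Pi(\theta\mid D_N)\propto e^{\ell_N(\theta)}\,d\Pi(\theta),\qquad
\ell_N(\theta)=-\frac12\sum_{i=1}^N\bigl(Y_i-u_\theta(t_i,x_i)\bigr)^2 .
\]

\section{Forward estimates and Lipschitz stability}\label{sec:forward}

The identity minus a contraction is bi-Lipschitz. We apply this to $u\mapsto u-\Phi(u)$, which sends $u_\theta$ to $F\theta$.

\begin{lemma}[Forward estimates]\label{lem:forward}
For $\theta\in\dot H^2$, equation \eqref{eq:mild} has a unique solution in $C([0,T];L^2)$, and it is continuous on $\overline Q$. For all $\theta,\vartheta\in\dot H^2$,
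\begin{equation}\label{eq:sup}
\|u_\theta-u_\vartheta\|_{L^\infty(Q)}\lesssim\|\theta-\vartheta\|_{\dot H^2},
\end{equation}
and, with $\mu=1$ and $\nu=2$,
\begin{equation}\label{eq:twosided}
\|\theta-\vartheta\|_{\dot H^{-\nu}}\lesssim\|u_\theta-u_\vartheta\|_{L^2(Q)}\lesssim\|\theta-\vartheta\|_{\dot H^{-\mu}} .
\end{equation}
\end{lemma}

\begin{proof}
For $q\in\{2,\infty\}$ let $\|v\|_{q,\omega}=\|e^{-\omega t}v\|_{L^q(0,T;L^2)}$. By \eqref{eq:lip}, \eqref{eq:ML} and Young's convolution inequality,
\[
\|\Phi(u)-\Phi(v)\|_{q,\omega}\le CL_f\Bigl(\int_0^\infty e^{-\omega t}t^{\alpha-1}dt\Bigr)\|u-v\|_{q,\omega}\le\tfrac12\|u-v\|_{q,\omega}
\]
once $\omega$ is fixed large enough. Banach's fixed point theorem gives existence and uniqueness. Put $h=\theta-\vartheta$ and $w=u_\theta-u_\vartheta$. Since $w-Fh=\Phi(u_\theta)-\Phi(u_\vartheta)$, the triangle inequality gives
\begin{equation}\label{eq:key}
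\tfrac12\|w\|_{q,\omega}\le\|Fh\|_{q,\omega}\le\tfrac32\|w\|_{q,\omega}.
\end{equation}
The weight lies between $e^{-\omega T}$ and $1$. So \eqref{eq:key} with $q=2$ and \eqref{eq:ML} yield
\begin{equation}\label{eq:exact}
\|w\|_{L^2(Q)}^2\simeq\sum_jI(\lambda_j)h_j^2,\qquad I(\lambda)=\int_0^T\frac{dt}{(1+\lambda t^\alpha)^2}.
\end{equation}
For $\lambda\ge1$ we have $\lambda t^\alpha\le(1+\lambda t^\alpha)^2\lesssim\lambda^2$, so $\lambda^{-2}\lesssim I(\lambda)\lesssim\lambda^{-1}$. This proves \eqref{eq:twosided}.

By \eqref{eq:ML}, the norm of $E(t):L^2\to\dot H^{7/4}$ is at most $C\sup_\lambda\lambda^{7/8}t^{\alpha-1}/(1+\lambda t^\alpha)\le Ct^{\alpha/8-1}$, which is integrable. Thus \eqref{eq:mild} shows that $u_\theta\in C([0,T];\dot H^{7/4})\subset C(\overline Q)$ and
\[
\|w(t)\|_{L^\infty}\lesssim\|w(t)\|_{\dot H^{7/4}}\lesssim\|h\|_{\dot H^{7/4}}+\sup_{s\le T}\|w(s)\|_{L^2}\lesssim\|h\|_{\dot H^2},
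\]
where the last step is \eqref{eq:key} with $q=\infty$.
\end{proof}

\begin{rmk}
Lemma~\ref{lem:forward} does the work of Theorem~1 and Lemma~1 of \cite{LZJ}, and of the three results from \cite{WYZ} on which they rest. In particular, the stability exponent $2/3$ used there follows from \eqref{eq:twosided} and $\|h\|_{\dot H^{-1}}\le\|h\|_{\dot H^{-2}}^{2/3}\|h\|_{\dot H^1}^{1/3}$. One could now reach \eqref{eq:oldrates} by quoting the general theory, exactly as in \cite{LZJ}. The next section proves the statistical part as well.
\end{rmk}

\section{Upper and lower bounds for the contraction rate}\label{sec:posterior}

Until Theorem~\ref{thm:matching} we take $\mu=1$ and $\nu=2$. We keep the letters because the proofs use only \eqref{eq:twosided} and $1\le\mu\le\nu$. Put
\[
\delta_N=N^{-\frac{\gamma+\mu}{2\gamma+2\mu+d}},\qquad n=N\delta_N^2,\qquad p=\frac{\gamma+\mu}{d},\qquad\text{so that}\quad\delta_N=n^{-p}.
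\]
The prior is that of \cite{LZJ}, whose further condition $\bar\gamma>1+d/2$ we do not need.

\begin{assumption}\label{ass:prior}
Let $2\le\bar\gamma<\gamma-d/2$. The true state $\theta_0\in H^\gamma(\Omega)$ is supported in a compact set $\mathcal K\subset\Omega$, and $\chi\in C_0^\infty(\Omega)$ equals $1$ on $\mathcal K$. The prior $\Pi_N$ is the law of $n^{-1/2}W$, where $W=\chi\mathcal M$ and $\mathcal M$ is a Whittle--Mat\'ern process, a centred Gaussian element of $H^{\bar\gamma}(\Omega)$ with reproducing kernel Hilbert space (RKHS) $H^\gamma(\Omega)$.
\end{assumption}

We work in the space $\mathcal R$ of functions in $H^{\bar\gamma}(\Omega)$ supported in $\operatorname{supp}\chi$, where \eqref{eq:norms} applies. The RKHS of $W$ is $\mathcal H=\chi H^\gamma(\Omega)$ with the quotient norm. Therefore $\mathcal H\hookrightarrow\dot H^\gamma$, and $\|\theta_0\|_{\mathcal H}\lesssim\|\theta_0\|_{H^\gamma}$ because $\theta_0=\chi\theta_0$. We use two textbook facts \cite[Section~2.6]{GineNickl}. For a continuous linear functional $l$, a symmetric Borel set $V$ and $h\in\mathcal H$,
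\begin{equation}\label{eq:gauss}
\EE\,l(W)^2=\sup_{\|g\|_{\mathcal H}\le1}l(g)^2,\qquad
\Pi_N(h+V)\ge e^{-n\|h\|_{\mathcal H}^2/2}\,\Pi_N(V).
\end{equation}

All the regularity we need is carried by one Hilbert norm on $\mathcal R$, which measures smoothness $\gamma$ up to index $n$ and smoothness $\bar\gamma$ beyond it:
\[
|v|_N^2=\sum_j\beta_j\,j^{2\gamma/d}v_j^2,\qquad\beta_j=\min(1,n/j)^{2(\gamma-\bar\gamma)/d},\qquad S_M=\{v\in\mathcal R:|v|_N\le M\}.
\]
We have $\|v\|_{\dot H^{\bar\gamma}}\lesssim|v|_N\lesssim\|v\|_{\dot H^\gamma}$, and $\sum_j\beta_j\lesssim n$ because $\gamma-\bar\gamma>d/2$. If $1\le J\le n$ and $s\le\bar\gamma$, then $\beta_j\ge(J/j)^{2(\gamma-s)/d}$ for $j>J$, so
\begin{equation}\label{eq:tail}
\sum_{j>J}j^{2s/d}v_j^2\le J^{2(s-\gamma)/d}|v|_N^2 .
\end{equation}

\begin{lemma}[Prior estimates]\label{lem:prior}
Under Assumption~\ref{ass:prior}, the following hold for all $N$ and all $M>0$.
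\begin{enumerate}
\item[(i)] $\Pi_N(S_M^c)\le e^{(C-cM^2)n}$.
\item[(ii)] $S_M$ splits into at most $e^{C_Mn}$ Borel cells of $\dot H^{-\mu}$-diameter at most $C_M\delta_N$.
\item[(iii)] For some $C$, the set $V=\{v\in S_C:\|v\|_{\dot H^{-\mu}}\le C\delta_N\}$ satisfies $\Pi_N(\theta_0+V)\ge e^{-Cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma_i$ be the eigenvalues of the covariance operator of $W$ in $(\mathcal R,|\cdot|_N)$. Since $|g|_N\lesssim\|g\|_{\dot H^\gamma}\lesssim\|g\|_{\mathcal H}$, the first part of \eqref{eq:gauss} gives $\sigma_i\le C_0$ for a constant $C_0$, and also $\EE W_j^2\lesssim j^{-2\gamma/d}$. Hence $\sum_i\sigma_i=\EE|W|_N^2\lesssim\sum_j\beta_j\lesssim n$, and
\[
\EE\exp\frac{|W|_N^2}{4C_0}=\prod_i\Bigl(1-\frac{\sigma_i}{2C_0}\Bigr)^{-1/2}\le\exp\sum_i\frac{\sigma_i}{2C_0}\le e^{Cn}.
\]
Apply Markov's inequality to the event $|W|_N^2>M^2n$.

(ii) Label $\theta\in S_M$ by the integers $k_j$, $j\le n$, obtained by rounding $\sqrt N\,j^{-\mu/d}\theta_j$ towards zero. If $h$ is the difference of two points with the same label, then \eqref{eq:tail} with $J=n$ gives
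\[
\sum_jj^{-2\mu/d}h_j^2\le4n/N+4M^2n^{-2p}=4(1+M^2)\delta_N^2 .
\]
Put $a_j=(j/n)^p\le1$ for $j\le n$. Every label satisfies $\sum_{j\le n}a_j^2k_j^2\le Nn^{-2p}M^2=M^2n$. The number of labels is therefore at most
\[
e^{M^2n}\prod_{j\le n}\sum_{k\in\mathbb Z}e^{-a_j^2k^2}\le e^{M^2n}\prod_{j\le n}\frac3{a_j}\le e^{M^2n}\,3^ne^{pn},
\]
where we used $\prod_{j\le n}(n/j)=n^{\lfloor n\rfloor}/\lfloor n\rfloor!\le e^n$.

(iii) By (i), fix $M$ with $\Pi_N(S_M)\ge1/2$ for all $N$. By (ii), some cell has mass at least $e^{-Cn}$. If $\theta,\vartheta$ are independent with law $\Pi_N$, then $(\theta-\vartheta)/\sqrt2$ has law $\Pi_N$. When the constant defining $V$ is large, it lies in $V$ whenever both points lie in that cell. Thus $\Pi_N(V)\ge e^{-2Cn}$, and the second part of \eqref{eq:gauss} finishes the proof.
\end{proof}

\begin{theorem}[Posterior contraction]\label{thm:main}
Suppose \eqref{eq:lip} and Assumption~\ref{ass:prior} hold, and put $r_N(\xi)=\delta_N^{(\gamma-\xi)/(\gamma+\nu)}$. For every $b>0$ there is $L>0$ such that, for every $\xi\in[-1,\bar\gamma]$, the following hold with $\PP^N_{\theta_0}$-probability tending to one:
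\begin{align}
\Pi_N\bigl(\|\theta\|_{H^{\bar\gamma}}\le L,\ \|u_\theta-u_{\theta_0}\|_{L^2(Q)}\le L\delta_N\bigm|D_N\bigr)&>1-e^{-bN\delta_N^2},\label{eq:prediction}\\
\Pi_N\bigl(\|\theta-\theta_0\|_{H^\xi}\le Lr_N(\xi)\bigm|D_N\bigr)&>1-e^{-bN\delta_N^2},\label{eq:parameter}\\
\bigl\|\EE^{\Pi_N}(\theta\mid D_N)-\theta_0\bigr\|_{H^\xi}&\le Lr_N(\xi).\label{eq:mean}
\end{align}
\end{theorem}

This contains all three assertions of \cite[Theorem~2]{LZJ}. Indeed, $\delta_N$ is the rate in \eqref{eq:oldrates}, and $r_N(\xi)=o(\widetilde\delta_N(\xi))$ because
\[
\frac{\gamma-\xi}{\gamma+2}>\frac{\bar\gamma-\xi}{\bar\gamma+2}\ge\frac23\,\frac{\bar\gamma-\xi}{\bar\gamma+1}.
\]

\begin{proof}
Let $\Lambda_\theta=e^{\ell_N(\theta)-\ell_N(\theta_0)}=d\PP_\theta^N/d\PP_{\theta_0}^N$. Put $Z(B)=\int_B\Lambda_\theta\,d\Pi_N$ and $Z=Z(\mathcal R)$, so that $\Pi_N(B\mid D_N)=Z(B)/Z$.

Write $w=u_\theta-u_\vartheta$. Under $\PP_\vartheta^N$, the ratio $\Lambda_\theta/\Lambda_\vartheta$ is the product of the independent factors $\exp(\varepsilon_iw(t_i,x_i)-w(t_i,x_i)^2/2)$. Integrating out the noise, we get for $\theta,\vartheta\in S_M$
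\begin{equation}\label{eq:moment}
\EE_\vartheta\Bigl(\frac{\Lambda_\theta}{\Lambda_\vartheta}\Bigr)^{s}
=\Bigl(\frac1T\int_Qe^{s(s-1)w^2/2}\Bigr)^N
\le\begin{cases}
\exp\bigl(C_MN\|w\|_{L^2(Q)}^2\bigr),&s=-1\text{ or }2,\\[2pt]
\exp\bigl(-c_MN\|w\|_{L^2(Q)}^2\bigr),&s=2/3.
\end{cases}
\end{equation}
The inequalities hold because $|w|\le CM$ by \eqref{eq:sup}, so that $e^{w^2}\le1+C_Mw^2$ and $e^{-w^2/9}\le1-c_Mw^2$.

\emph{The denominator.} The set $U=\theta_0+V$ contains $\theta_0$ and lies in a ball $S_C$ of fixed radius. On $U$ we have $N\|u_\theta-u_{\theta_0}\|_{L^2(Q)}^2\lesssim n$ by \eqref{eq:twosided}. The Cauchy--Schwarz inequality gives $\Pi_N(U)^2\le Z\int_U\Lambda_\theta^{-1}d\Pi_N$. By Lemma~\ref{lem:prior}(iii) and \eqref{eq:moment} with $s=-1$, there is thus a constant $C_1$ with
\begin{equation}\label{eq:denominator}
\EE_{\theta_0}Z^{-1}\le e^{C_1n}.
\end{equation}

\emph{The numerator.} Take $M\ge\sup_N|\theta_0|_N$ and $L_0>0$, and let
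\[
G=\{\theta\in S_M:\|u_\theta-u_{\theta_0}\|_{L^2(Q)}\le L_0\delta_N\}.
\]
The cells of Lemma~\ref{lem:prior}(ii) cut $S_M\setminus G$ into at most $e^{C_Mn}$ nonempty pieces. Fix a piece $B$ and a point $\vartheta\in B$, and put $X=\int_B(\Lambda_\theta/\Lambda_\vartheta)\,d\Pi_N(\theta)$. By \eqref{eq:twosided}, $N\|u_\theta-u_\vartheta\|^2_{L^2(Q)}\le C_Mn$ on $B$. So Jensen's inequality and \eqref{eq:moment} with $s=2$ give $\EE_\vartheta X^2\le e^{C_Mn}$. Since $\vartheta\notin G$, the case $s=2/3$, $\theta=\theta_0$ gives $\EE_\vartheta\Lambda_\vartheta^{-2/3}\le e^{-c_ML_0^2n}$. By a change of measure and H\"older's inequality,
\[
\EE_{\theta_0}\sqrt{Z(B)}=\EE_\vartheta\bigl[\Lambda_\vartheta^{-1/2}X^{1/2}\bigr]
\le\bigl(\EE_\vartheta\Lambda_\vartheta^{-2/3}\bigr)^{3/4}\bigl(\EE_\vartheta X^2\bigr)^{1/4}\le e^{(C_M-c_ML_0^2)n}.
\]
The square root is subadditive and concave, and $\EE_{\theta_0}Z(S_M^c)=\Pi_N(S_M^c)$. Summing over the pieces and using Lemma~\ref{lem:prior}(i), we obtain
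\begin{equation}\label{eq:numerator}
\EE_{\theta_0}\sqrt{Z(G^c)}\le e^{(C-cM^2)n/2}+e^{(C_M-c_ML_0^2)n}\le e^{-(C_1+b+1)n},
\end{equation}
on choosing first $M$ and then $L_0$ large.

\emph{Conclusion.} By \eqref{eq:denominator}, \eqref{eq:numerator} and Markov's inequality, both $Z(G^c)/Z$ and $\sqrt{Z(G^c)}/Z$ are $O_{\PP}(e^{-(b+1)n})$ under $\PP_{\theta_0}^N$. Since $n\to\infty$, we have $\Pi_N(G\mid D_N)>1-e^{-bn}$ with probability tending to one. As $\|\theta\|_{H^{\bar\gamma}}\lesssim M$ on $G$, this proves \eqref{eq:prediction}.

For $\theta\in G$ put $h=\theta-\theta_0$, and split its expansion at $J=\delta_N^{-d/(\gamma+\nu)}\in[1,n]$. By \eqref{eq:norms}, \eqref{eq:tail} and the lower bound in \eqref{eq:twosided},
\begin{equation}\label{eq:split}
\|h\|_{H^\xi}\lesssim J^{(\xi+\nu)/d}\|h\|_{\dot H^{-\nu}}+J^{(\xi-\gamma)/d}|h|_N\lesssim(L_0+M)\,r_N(\xi).
\end{equation}
This proves \eqref{eq:parameter}.

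The posterior mean exists in $\mathcal R$ because $e^{\ell_N}\le1$ and the prior is Gaussian. The contribution of $G$ to its error is bounded by \eqref{eq:split}. For the rest, the Cauchy--Schwarz inequality gives
\[
\int_{G^c}\|\theta-\theta_0\|_{H^{\bar\gamma}}\,d\Pi_N(\theta\mid D_N)
\le\frac{\sqrt{Z(G^c)}}{Z}\Bigl(\int\|\theta-\theta_0\|_{H^{\bar\gamma}}^2\Lambda_\theta\,d\Pi_N\Bigr)^{1/2}.
\]
The last integral has expectation $\int\|\theta-\theta_0\|_{H^{\bar\gamma}}^2d\Pi_N\le C$. So the right side is $O_{\PP}(e^{-n})=o_{\PP}(r_N(\xi))$, and \eqref{eq:mean} follows.
\end{proof}

This completes the proof of the theorem of \cite{LZJ}. We close with a by-product: evaluating the integral in \eqref{eq:exact} more carefully identifies the optimal rate. For $R>0$ let
\[
\Theta(R)=\{\theta\in H^\gamma(\Omega):\operatorname{supp}\theta\subset\mathcal K,\ \|\theta\|_{H^\gamma}\le R\}.
\]

\begin{theorem}[Matching bounds]\label{thm:matching}
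Let $\alpha\ne1/2$, and define $\delta_N$, $\Pi_N$ and $r_N$ with $\mu=\nu=\min(2,1/\alpha)$, so that
\[
r_N(\xi)=N^{-\frac{\gamma-\xi}{2\gamma+2\mu+d}}.
\]
Then Theorem~\ref{thm:main} holds, uniformly in $\theta_0\in\Theta(R)$. If $\mathcal K$ has nonempty interior, then for every $\xi\in[-1,\bar\gamma]$ and $\tau>0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\widehat\theta_N}\ \sup_{\theta\in\Theta(R)}\PP_\theta^N\bigl(\|\widehat\theta_N-\theta\|_{H^\xi}>c\,r_N(\xi)\bigr)\ge1-\tau,
\]
where $\widehat\theta_N$ ranges over all estimators.
\end{theorem}

\begin{proof}
A change of variables gives $I(\lambda)=\lambda^{-1/\alpha}\int_0^{T\lambda^{1/\alpha}}(1+t^\alpha)^{-2}dt$. For $\lambda\ge1$ this is of order $\lambda^{-1/\alpha}$ if $\alpha>1/2$, and of order $\lambda^{-2}$ if $\alpha<1/2$. By \eqref{eq:exact}, the estimate \eqref{eq:twosided} holds with the new $\mu$ and $\nu$, so the proofs above apply unchanged. Their constants depend on $\theta_0$ only through $R$.

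The lower bound is the usual testing argument, as in \cite[Theorem~3]{LZJ}. Let $\rho=N^{1/(2\gamma+2\mu+d)}$ and $0\ne\phi\in C_0^\infty(\RR^d)$. For large $N$, choose $m\simeq\rho^d$ points $z_i$ such that the functions $\phi(\rho(\cdot-z_i))$ have disjoint supports in $\mathcal K$. For $a\in\RR^m$ and $\eta>0$ put
\[
\theta_a=\eta\rho^{-\gamma}\sum_{i=1}^ma_i\,(\Delta\phi)(\rho(\cdot-z_i)).
\]
Then $\|\theta_a\|_{\dot H^s}\simeq\eta\rho^{s-\gamma-d/2}|a|$ for each $s\ge-2$. Indeed, for $s=2k$ with an integer $k\ge-1$, the ratio of the two sides equals $\|\Delta^{k+1}\phi\|_{L^2}>0$ by disjointness. The logarithm of the ratio is convex in $s$, so these values bound it above and below at the other $s$.

The Varshamov--Gilbert lemma \cite[Chapter~2]{Tsybakov} provides, for $m\ge8$, a set $\mathcal A\subset\{0,1\}^m$ with $|\mathcal A|\ge2^{m/8}$ and $|a-a'|^2\ge m/8$ for distinct $a,a'\in\mathcal A$. For small $\eta$ the corresponding $\theta_a$ lie in $\Theta(R)$, and they are $c\eta\,r_N(\xi)$-separated in $H^\xi$. Their Kullback--Leibler divergences satisfy
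\[
\mathrm{KL}(\PP_{\theta_a}^N,\PP_{\theta_{a'}}^N)=\frac N{2T}\|u_{\theta_a}-u_{\theta_{a'}}\|_{L^2(Q)}^2\lesssim\eta^2N\rho^{-2(\gamma+\mu)}\simeq\eta^2m .
\]
By Fano's inequality, every rule for identifying $a\in\mathcal A$ has maximal error probability at least $1-(\max\mathrm{KL}+\log2)/\log|\mathcal A|\ge1-C\eta^2-o(1)$. An estimator whose error is less than half the separation identifies $a$, so it suffices to take $C\eta^2\le\tau$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:matching} scales the prior according to $\alpha$. We do not claim that the scaling $\mu=1$ of \cite{LZJ} attains the optimal rate. The lower bound uses only the right-hand inequality in \eqref{eq:twosided}, and its proof also covers $0<\mu\le1$, $-\mu\le\xi<\gamma$ and all $\alpha$, which is the range of \cite[Theorem~3]{LZJ}. For $\alpha=1/2$ one has $I(\lambda_j)\simeq\lambda_j^{-2}\log\lambda_j$, so \eqref{eq:twosided} holds with $\nu=2$ and every $\mu<2$. The upper and lower exponents then approach each other as $\mu\uparrow2$, but we have not determined the exact rate in this case.
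\end{rmk}

\end{document}
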